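# A Short Proof of the MVT for a Generalized Subdifferential in Locally Convex Spaces

Claude

*Autonomous unpublished manuscript*

We give a short proof of the approximate Mean Value Theorem (MVT) of Correa, Hantoute and Pérez-Aros, by penalizing with the gauge of a thin convex tube. Both of their settings are covered: weakly lower semicontinuous epi-pointed functions, and lower semicontinuous functions on a space generated by a directed family of Banach subspaces. In the second setting the function must be lower semicontinuous for the norm of each subspace. This is automatic when these norms induce the subspace topologies, it is used tacitly in the original proof, and we show that it cannot be omitted. We also correct a misprinted limit.

*Keywords:* Approximate Mean Value Theorem, generalized subdifferentials, epi-pointed functions, Minkowski gauge.

*2010 Mathematics Subject Classification:* 49J52, 49J53.

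## 1. Introduction

Zagrodny's Mean Value Theorem [11] turns information on the subgradients of a lower semicontinuous (lsc) function into information on its increments, and much of nonsmooth analysis in Banach spaces relies on it. It has no unrestricted analogue in locally convex spaces (lcs), where even a proper lsc convex function may have no subgradients [3]. Correa, Hantoute and Pérez-Aros [4, Theorem 3.8] extended it to lcs under either a completeness or a weak compactness hypothesis. From this they derived results on the integration and the monotonicity of subdifferentials.

Their proof descends from those of Zagrodny [11] and Thibault [10]. It penalizes the function by the distance to the segment, splits a subgradient of the perturbation by the convex sum rule, and studies nearest points and normal cones. A limit theorem for iterated nets then assembles the conclusion. In Banach spaces, a particularly economical version is due to Jules and Lassonde [8, Theorem 2.1 and Lemma 3.1], who separate a minimization on the segment from a local estimate on a short piece of it. They too need a distance penalty with a calibrated coefficient, the sum rule and nearest points.

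Our aim is to remove these steps. We surround a short piece of the segment by a convex tube on which the function is almost minimal at the base point, and penalize by a small multiple of the *gauge* of this tube. The gauge equals one on the boundary, which keeps minimizers inside. It is also sublinear, so all the required estimates follow from a single subgradient inequality. No distance function, nearest point, normal cone, sum rule or iterated limit is used, and the argument is shorter in Banach spaces as well.

The division into a one-dimensional and a local step follows [8]; mean value inequalities are also derived from a constrained Fermat rule in [1]. Hamamdjiev and Ivanov [6] use a different auxiliary function to keep minimizers off the boundary of a tube, and gauges are familiar in variational principles on lcs (see, e.g., [7]). To our knowledge, the present penalty has not been used to prove the MVT.

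Our statement differs from the printed one in two respects. First, in the completeness hypothesis we spell out that the function is lsc for the norm of each Banach subspace. The proof in [4] needs this, and without it the statement is false (Example 3.6). Second, the limit in the last assertion is $r-f(a)$, where [4] prints $0$ (Remark 3.5).

Section 2 fixes the notation and recalls the classical tools. Section 3 contains two lemmas, the MVT (Theorem 3.4), the counterexample, and a density result of Brøndsted-Rockafellar type.

## 2. Notation

Throughout, $X$ is a real separated lcs with topological dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$. The weak and weak* topologies are denoted by $w$ and $w^*$. The Mackey topology $\tau(X^*,X)$ has as a base of neighbourhoods of zero the polars $K^\circ$ of the convex, balanced, $w$-compact sets $K\subseteq X$. The annihilator of a subspace $L$ is $L^\perp$.

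For a proper function $f\colon X\to\mathbb R\cup\{+\infty\}$, we write $\operatorname{dom}f$ for its domain and $f^*(x^*):=\sup_x\{\langle x^*,x\rangle-f(x)\}$ for its conjugate. The notation $x_\alpha\xrightarrow{f}x$ means that $x_\alpha\to x$ and $f(x_\alpha)\to f(x)$. A function $g\colon X\to\mathbb R$ is *Lipschitz* if $|g(x)-g(y)|\le q(x-y)$ for some continuous seminorm $q$ and all $x,y$. For convex $g$, the convex subdifferential is denoted by $\partial g$.

The *gauge* of a closed convex neighbourhood $C$ of zero is $\gamma_C(x):=\inf\{s>0: x\in sC\}$. It is nonnegative and sublinear, and $C=\{\gamma_C\le1\}$. If $V\subseteq C$ is a closed convex balanced neighbourhood of zero, then $\gamma_V$ is a continuous seminorm and $|\gamma_C(x)-\gamma_C(y)|\le\gamma_V(x-y)$.

We use Ekeland's principle [5] in the following form (see [2, §2.1]). *If $(E,d)$ is a complete metric space, $F\colon E\to\mathbb R\cup\{+\infty\}$ is lsc and bounded below, and $F(c)<+\infty$, then there is $u\in E$ with $F(u)+d(u,c)\le F(c)$ and $F(u)\le F(x)+d(x,u)$ for all $x\in E$.*

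**Definition 2.1.** A function $f$ is *epi-pointed* if $f^*$ is proper and $\tau(X^*,X)$-continuous at a point of $\operatorname{dom}f^*$.

## 3. The Mean Value Theorem on locally convex spaces

Let $\mathbb I$ be a directed set, and let $\mathcal L$ be a family of linear subspaces that covers $X$ and is directed by inclusion. The product $\mathbb I\times\mathcal L$ is ordered componentwise. We work with the notion introduced in [4, Definition 3.1].

**Definition 3.1.** Multifunctions $\hat\partial_{i,L}f\colon X\rightrightarrows X^*$, $(i,L)\in\mathbb I\times\mathcal L$, form a *family of subdifferentials* for a proper function $f$ if they are empty outside $\operatorname{dom}f$ and have the following property. Let $L\in\mathcal L$, let $g\colon X\to\mathbb R$ be convex and Lipschitz, and let $u\in L\cap\operatorname{dom}f$ be a local minimum of $f+g$ relative to $L$. Then there are $u^*\in-\partial g(u)+L^\perp$ and a net $(i_\beta,x_\beta,x_\beta^*)$, with $i_\beta$ eventually above each element of $\mathbb I$, such that
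$$
x_\beta\in L,\quad x_\beta^*\in\hat\partial_{i_\beta,L}f(x_\beta),\quad x_\beta\xrightarrow{f}u,\quad x_\beta^*\xrightarrow{w^*}u^*,\quad \liminf_\beta\langle x_\beta^*,u-x_\beta\rangle\ge0. \tag{1}
$$

We consider two alternative hypotheses on a proper lsc function $f$.

**(a)** The topology of $X$ is generated by seminorms $(\rho_L)_{L\in\mathcal L}$, with $\rho_M\le\rho_L$ whenever $M\subseteq L$, and each $(L,\rho_L)$ is a Banach space on which $f$ is lsc.

**(b)** $f$ is $w$-lsc and epi-pointed.

The semicontinuity in (a) is automatic when $\rho_L$ induces on $L$ the topology inherited from $X$. This is so, for instance, if $L$ is finite-dimensional or if $\rho_L$ is the norm of a normed space $X$.

Epi-pointedness enters only through the following classical fact (see [9] and [4, Lemma 3.6]), whose proof we include.

**Lemma 3.2.** *If $f$ is epi-pointed, there is $y^*\in X^*$ such that the sublevel sets of $f-y^*$ are relatively $w$-compact.*

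**Proof.** There are $y^*\in X^*$, $m\in\mathbb R$ and a convex, balanced, $w$-compact set $K$ such that $f^*\le m$ on $y^*+K^\circ$. If $f(x)-\langle y^*,x\rangle\le s$, then for all $v^*\in K^\circ$
$$
\langle v^*,x\rangle\le f^*(y^*+v^*)+f(x)-\langle y^*,x\rangle\le m+s .
$$
By the bipolar theorem, $x\in\max\{1,m+s\}K$. □

The next lemma, an approximate Fermat rule on a segment, is the heart of the proof.

**Lemma 3.3.** *Let $\{\hat\partial_{i,L}\}$ be a family of subdifferentials for a proper lsc function $f$ satisfying* (a) *or* (b). *Let $z^*\in X^*$ and $a,b\in X$, and suppose that $c\in[a,b]\cap\operatorname{dom}f$ minimizes $h:=f-z^*$ on $[a,b]$. Then, for every $\varepsilon>0$, every open set $W\ni c$ and every $(i_0,L_0)\in\mathbb I\times\mathcal L$, there are $(i,L)\ge(i_0,L_0)$, $x\in W\cap L$ and $x^*\in\hat\partial_{i,L}f(x)$ such that*
$$
|h(x)-h(c)|<\varepsilon\quad\text{and}\quad\langle x^*-z^*,v\rangle>-3\varepsilon\ \text{ for } v\in\{a-c,\ b-c,\ c-x\}. \tag{2}
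$$

**Proof.** *The penalty.* Choose $t\in\,]0,1]$ such that the subsegment $S:=c+t([a,b]-c)$ lies in $W$. The compact set $S$ is contained in the open set $W\cap\{h>h(c)-t\varepsilon\}$. Hence so is the closed convex tube $D:=S+V$, for some closed convex balanced neighbourhood $V$ of zero. In case (b), we also take $V$ so small that $y^*-z^*$ is bounded on $V$, and thus on $D$, where $y^*$ is given by Lemma 3.2. Put
$$
\mu:=t\varepsilon\,\gamma_{D-c},\qquad F:=h+\mu(\cdot-c).
$$
Then $F$ is bounded below on $D$ and $F(c)=h(c)$. Since $t(a-c)$ and $t(b-c)$ belong to $D-c$,
$$
D=\{x:\mu(x-c)\le t\varepsilon\},\qquad \mu(a-c)\le\varepsilon,\qquad\mu(b-c)\le\varepsilon. \tag{3}
$$

*The minimizer.* We find $L\in\mathcal L$ containing $L_0\cup\{a,b\}$, a continuous seminorm $\rho$ with $\rho(b-a)\le\varepsilon$, and $u\in D\cap L$ such that
$$
F(u)+\rho(u-c)\le F(c),\qquad F(u)\le F(x)+\rho(x-u)\quad\forall x\in D\cap L. \tag{4}
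$$

In case (a), take $L\supseteq L_0\cup\{a,b\}$ so large that a multiple of $\rho_L$ dominates the continuous seminorm $\gamma_V+|z^*|$. Then $\mu$ and $z^*$ are $\rho_L$-continuous, so in $(L,\rho_L)$ the set $D\cap L$ is closed and $F$ is lsc. Let $\rho$ be a positive multiple of $\rho_L$ with $\rho(b-a)\le\varepsilon$. Ekeland's principle on $(D\cap L,\rho)$ gives (4).

In case (b), $F$ is $w$-lsc and the set $\{x\in D:F(x)\le F(c)\}$ is $w$-closed. On this set $f-y^*\le F-(y^*-z^*)$ is bounded above, so the set is $w$-compact by Lemma 3.2. Thus $F$ attains its minimum over $D$ at some $u$. Take $\rho:=0$ and any $L\in\mathcal L$ containing $L_0\cup\{a,b,u\}$.

*The subgradient.* By (4) and the choice of $D$, we have $u\in W$ and
$$
0\le\mu(u-c)+\rho(u-c)\le h(c)-h(u)<t\varepsilon\le\varepsilon. \tag{5}
$$
So $u$ is interior to $D$, by (3). By (4), it is then a local minimum of $f+g$ relative to $L$, where $g:=-z^*+\mu(\cdot-c)+\rho(\cdot-u)$ is convex and Lipschitz. Take $u^*$ and the net (1) from Definition 3.1. For $v\in L$, the subgradient inequality $\langle u^*,v\rangle\ge g(u)-g(u+v)$ reads
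$$
\langle u^*-z^*,v\rangle\ge\mu(u-c)-\mu(u-c+v)-\rho(v). \tag{6}
$$
For $v=a-c$ and $v=b-c$, the right-hand side is at least $-\mu(v)-\rho(v)\ge-2\varepsilon$, by sublinearity, (3) and $\rho(v)\le\rho(b-a)$. For $v=c-u$, it is at least $-\rho(u-c)>-\varepsilon$, by (5). Writing $c-x_\beta=(c-u)+(u-x_\beta)$, we get from (1)
$$
\liminf_\beta\langle x_\beta^*-z^*,c-x_\beta\rangle\ge\langle u^*-z^*,c-u\rangle>-\varepsilon .
$$
Finally, $x_\beta\to u\in W$, $x^*_\beta\xrightarrow{w^*}u^*$, and $h(x_\beta)\to h(u)$ with $|h(u)-h(c)|<\varepsilon$. Hence $(i,x,x^*):=(i_\beta,x_\beta,x_\beta^*)$ has all the required properties for large $\beta$. □

We can now prove the theorem of [4].

**Theorem 3.4.** *Let $\{\hat\partial_{i,L}\}$ be a family of subdifferentials for a proper lsc function $f$ satisfying* (a) *or* (b). *Let $a\in\operatorname{dom}f$ and $b\ne a$, let $r\le f(b)$ be a real number, and let $p$ be a continuous seminorm with $p(b-a)\neq0$. Then there are $c\in[a,b[$ and a net $(i_\alpha,L_\alpha,x_\alpha,x_\alpha^*)_{\alpha\in\mathbb A}$ such that $\{(i_\alpha,L_\alpha)\}$ is cofinal in $\mathbb I\times\mathcal L$, $x_\alpha\in L_\alpha$, $x_\alpha^*\in\hat\partial_{i_\alpha,L_\alpha}f(x_\alpha)$, $x_\alpha\xrightarrow{f}c$, and*

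(i) $\ r-f(a)\le\liminf_\alpha\langle x_\alpha^*,b-a\rangle$,

(ii) $\ 0\le\liminf_\alpha\langle x_\alpha^*,c-x_\alpha\rangle$,

(iii) $\ \dfrac{p(b-c)}{p(b-a)}\,(r-f(a))\le\liminf_\alpha\langle x_\alpha^*,b-x_\alpha\rangle$,

(iv) $\ p(b-a)\,(f(c)-f(a))\le p(c-a)\,(r-f(a))$.

*If $c\ne a$, then also $\lim_\alpha\langle x_\alpha^*,b-a\rangle=r-f(a)$.*

**Proof.** Choose $z^*\in X^*$ with $\langle z^*,b-a\rangle=r-f(a)$ and put $h:=f-z^*$. Since $h$ is lsc and $h(a)\le h(b)$, it attains its minimum over $[a,b]$ at a point $c=a+\lambda(b-a)$ with $\lambda\in[0,1[$. We have $p(c-a)=\lambda p(b-a)$ and $p(b-c)=(1-\lambda)p(b-a)$. The inequality $h(c)\le h(a)$ shows that $c\in\operatorname{dom}f$ and gives (iv).

Let $\mathbb A$ be the set of all $\alpha=(\varepsilon,W,i_0,L_0)$ as in Lemma 3.3, directed by decreasing $\varepsilon$ and $W$ and increasing $(i_0,L_0)$. For each $\alpha$, let $(i_\alpha,L_\alpha,x_\alpha,x_\alpha^*)$ be given by that lemma. Then $(i_\alpha,L_\alpha)$ is eventually above any given pair, $x_\alpha\to c$ and $h(x_\alpha)\to h(c)$. Hence $x_\alpha\xrightarrow{f}c$.

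Now pass to the limit in (2). The choice $v=b-c=(1-\lambda)(b-a)$ gives (i). The choice $v=c-x_\alpha$ gives (ii), because $\langle z^*,c-x_\alpha\rangle\to0$. Since $b-x_\alpha=(1-\lambda)(b-a)+(c-x_\alpha)$, these two imply (iii). If $c\neq a$, then $\lambda>0$, and $v=a-c=-\lambda(b-a)$ gives $\limsup_\alpha\langle x_\alpha^*,b-a\rangle\le r-f(a)$. With (i), this proves the last assertion. □

**Remark 3.5.** In [4], inequality (iv) is divided by $p(c-a)$; the form above is equivalent for $c\ne a$ and is also meaningful for $c=a$. The last limit is printed there as $0$, although the computation at the end of that proof leads to $r-f(a)$. The printed value fails for $f(x)=x^2$ on $\mathbb R$ with its derivative, $a=0$ and $b=r=1$: here (i) forces $c\ge1/2$ and excludes the limit $0$.

The words "on which $f$ is lsc" in (a) do not appear in [4], but they are needed there to apply Ekeland's principle in $(L,\rho_L)$. The following example, which is not used in the proof above, shows that they cannot be deleted. This is so even if $f$ is continuous and the members of $\mathcal L$ are closed in $X$.

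**Example 3.6.** Let $Y:=\ell^2$, and let $\Phi=(\varphi_j)\colon Y\to\mathbb R^{\mathbb N}$ be a linear map with dense graph. To obtain one, pick a point $(y_n,\sigma_n)$ in the $n$-th set of a countable base of $Y\times\mathbb R^{\mathbb N}$, with $y_n\notin\operatorname{span}\{y_1,\dots,y_{n-1}\}$, and extend $y_n\mapsto\sigma_n$ linearly. On $Z:=Y\times\mathbb R^{\mathbb N\times\mathbb N}$, with the product topology, define
$$
\rho_n(y,s):=\|y\|+\sum_{j,k\le n}|s_{jk}|,\qquad f(y,s):=\sum_{j\ge1}2^{-j}\arctan s_{j1},
$$
$$
L_n:=\{(y,s): s_{jk}=\varphi_j(y)\text{ whenever }\max\{j,k\}>n\}.
$$
Let $X:=\bigcup_nL_n$, with the topology induced by $Z$, and let $\mathcal L:=\{L_n\}$. The $L_n$ and the $\rho_n$ increase, and the $\rho_n$ generate the topology of $X$. Each $(L_n,\rho_n)$ is isometric to a Banach space $Y\times\mathbb R^{n\times n}$. Each $L_n$ is closed in $X$, being defined there by the equations $s_{jk}=s_{j,k+1}$ for $\max\{j,k\}>n$. The function $f$ is continuous on $Z$.

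Suppose that $x\in L_n$ is a local minimum of $f+g$ relative to $L_n$, with $g$ Lipschitz. For some $m$, the function $g$ is Lipschitz for a multiple of $\rho_m$, and $x$ minimizes $f+g$ on a $\rho_m$-ball of $L_n$ centred at $x$. Let $e:=(0,s)\in Z$, where row $m+1$ of $s$ consists of ones and all other rows vanish. By density of the graph of $\Phi$, there are $y_\nu\in Y$ such that the points
$$
w_\nu:=\big(y_\nu,(\varphi_j(y_\nu))_{j,k}\big)\in L_n
$$
converge to $e$ in $Z$. Then $\rho_m(w_\nu)\to\rho_m(e)=0$, so $g(x-w_\nu)\to g(x)$. But $f(x-w_\nu)\to f(x-e)<f(x)$, a contradiction.

Thus Definition 3.1 is vacuously satisfied by $\hat\partial_{i,L}f\equiv\emptyset$, for which the conclusion of Theorem 3.4 is false.

We close with the density result of [4, Corollary 3.10], which now corresponds to a segment reduced to a point.

**Corollary 3.7.** *Let $f$ and $\{\hat\partial_{i,L}\}$ be as in Theorem* 3.4, *and let $x\in\operatorname{dom}f$. Then there is a net with $\{(i_\alpha,L_\alpha)\}$ cofinal in $\mathbb I\times\mathcal L$, $x_\alpha^*\in\hat\partial_{i_\alpha,L_\alpha}f(x_\alpha)$, $x_\alpha\xrightarrow{f}x$ and $\liminf_\alpha\langle x_\alpha^*,x-x_\alpha\rangle\ge0$.*

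**Proof.** Apply Lemma 3.3 with $z^*=0$ and $a=b=c=x$, and index by the directed set $\mathbb A$ above. □

## References

[1] D. Aussel, J.-N. Corvellec, M. Lassonde: *Nonsmooth constrained optimization and multidirectional mean value inequalities*, SIAM J. Optim. 9 (1999) 690–706.

[2] J. M. Borwein, Q. J. Zhu: *Techniques of Variational Analysis*, CMS Books in Mathematics 20, Springer, New York (2005).

[3] A. Brøndsted, R. T. Rockafellar: *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. 16 (1965) 605–611.

[4] R. Correa, A. Hantoute, P. Pérez-Aros: *MVT, integration, and monotonicity of a generalized subdifferential in locally convex spaces*, J. Convex Analysis 27(4) (2020) 1345–1362.

[5] I. Ekeland: *On the variational principle*, J. Math. Anal. Appl. 47 (1974) 324–353.

[6] M. Hamamdjiev, M. Ivanov: *New multidirectional mean value inequality*, arXiv:1701.01478 (2017).

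[7] A. H. Hamel: *Phelps' lemma, Daneš' drop theorem and Ekeland's principle in locally convex spaces*, Proc. Amer. Math. Soc. 131 (2003) 3025–3038.

[8] F. Jules, M. Lassonde: *Subdifferential test for optimality*, J. Global Optim. 59 (2014) 101–106; arXiv:1212.0532.

[9] J.-J. Moreau: *Fonctionnelles convexes*, Séminaire Jean Leray 2 (1966) 1–108.

[10] L. Thibault: *A note on the Zagrodny mean value theorem*, Optimization 35(2) (1995) 127–130.

[11] D. Zagrodny: *Approximate mean value theorem for upper subderivatives*, Nonlinear Analysis 12(12) (1988) 1413–1428.
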